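\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\teps}{\tilde\epsilon}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Weakly supervised causal representation learning\\ when the noise drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observations taken before and after an unknown intervention identify a latent causal model, provided the exogenous noise of the untargeted variables is exactly the same in both. We prove that this proviso is not needed. The noise may move according to an unknown Feller kernel that satisfies a likelihood-ratio condition. This covers $\teps=a(\epsilon)+\xi$ for every homeomorphism $a$ and every independent perturbation $\xi$, however large. Unlabeled pairs still determine the causal variables, the graph, the mechanisms, and the drift itself. No faithfulness, genericity, or differentiability is assumed. We also determine exactly which families of intervention targets give this guarantee, both for independent and for confounded noise. With $n$ variables and independent noise, $\lceil\log_2(n+1)\rceil$ target sets are necessary and sufficient. Counterexamples show that neither condition on the drift can be dropped.
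\end{abstract}

\section{Introduction}

A video of an agent manipulating a system shows the effects of interventions, but it does not say what the causal variables are or which of them were touched. Brehmer, de Haan, Lippe, and Cohen~\cite{brehmer} proved that an idealized form of such data is enough to recover the variables and their causal model. Their data are unlabeled pairs $(x,\tx)$, recorded before and after a random perfect intervention on at most one variable.

The main idealization is that the noise of every untargeted variable is identical in $x$ and $\tx$. Brehmer et al.\ point out that temporal data are unlikely to satisfy this. Their proof depends on it from its first step. Shared noise confines the pairs from each intervention to their own lower-dimensional manifold, so the missing labels can be read off the support. An arbitrarily small Gaussian perturbation of the noise destroys this structure: all interventions then have the same support, and the data form an overlapping nonparametric mixture in unknown coordinates. The later extensions of the theorem~\cite{li,cao} keep the assumption of shared noise.

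In this work we let the noise drift between the two observations. We show that unlabeled pairs with drift determine the distribution of \emph{labeled pairs without drift}. The components of the mixture can no longer be told apart by their supports, but they can be told apart at infinity. If a noise coordinate starts far out, drift alone leaves it far out, whereas an intervention resets it. Leaving every compact set is a topological notion, so the unknown decoder does not hide this difference.

We then strengthen what is known without drift. Cao et al.~\cite{cao} recently showed that $\lceil\log_2(n+1)\rceil$ labeled multi-node interventions suffice for smooth models with independent, shared noise, under a condition they call terminal-response faithfulness. We remove that condition and the smoothness, and we also treat dependent noise. Together, the two parts give an identifiability theorem that contains those of~\cite{brehmer} and~\cite{cao}; see Table~\ref{tab}.

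\begin{table}[h]
\centering\small
\begin{tabular}{llllll}
\toprule
 & Noise in $\tx$ & Labels & Nonempty targets & Faithfulness & Confounding\\
\midrule
Brehmer et al.~\cite{brehmer} & shared & none & $n$ & assumed & no\\
Cao et al.~\cite{cao} & shared & environment & $\lceil\log_2(n+1)\rceil$ & terminal-response & no\\
Theorem~\ref{thm:main}(a) & drifting & none & $\lceil\log_2(n+1)\rceil$ & none & no\\
Theorem~\ref{thm:main}(b) & drifting & none & $(1+o(1))\log_2 n$ & none & allowed\\
\bottomrule
\end{tabular}
\caption{Assumptions under which pairs identify the whole latent causal model.}
\label{tab}
\end{table}

\section{Related work}

The use of \emph{paired data} for disentanglement is developed by Locatello et al.~\cite{locatello}, who identify independent factors by intersecting the sets of factors that pairs share. Von K\"ugelgen et al.~\cite{vk21} isolate a shared block of variables, and Brehmer et al.~\cite{brehmer} treat arbitrary graphs. We use the latter's model, notion of equivalence, and noise encodings. For general target families, Li et al.~\cite{li} identify an abstraction of the model. The closest work is that of Cao et al.~\cite{cao}, who show that distinct nonempty target signatures are the right condition for labeled pairs with independent, shared noise. Several ingredients of the drift-free half of our proof appear in their work: ordering the noise coordinates by signature, removing one sink at a time, and the case distinction in Lemma~\ref{lem:peel}. The new point in that lemma is to test the last variable that responds to a given noise coordinate, which need not be a sink. This makes faithfulness unnecessary.

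Results on \emph{unpaired and temporal data} do not assume shared noise, but they use other information. The general nonparametric theorems of~\cite{vk23,varici} use labeled environments with two interventions per variable. Lee et al.~\cite{lee} use logarithmically many environments in a linear model. Lippe et al.~\cite{icitris} allow instantaneous effects and observe the targets. Song et al.~\cite{song23,song24} allow hidden regimes but no instantaneous effects. These temporal models admit dynamics that ours does not, so their results and ours are incomparable.

Our argument draws on several \emph{classical ideas}. Identification at infinity comes from econometrics~\cite{heckman}; see~\cite{jochmans,kitamura} for nonparametric identification of mixtures with directly observed outcomes and covariates. Lemma~\ref{lem:suff} is a form of the description of minimal sufficient statistics by likelihood ratios~\cite{lehmann}. Lemma~\ref{lem:tri} concerns Rosenblatt's transformation~\cite{rosenblatt}. Separating systems are standard in the design of causal experiments~\cite{hyttinen}.

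\section{Identifiability of latent causal models with drifting noise}

\subsection{Setup}

Write $[n]=\{1,\dots,n\}$ and $I^c=[n]\setminus I$. The space $\R^\emptyset$ is a single point. A law on $\R$ is \emph{regular} if it has full support and no atoms. For a Markov kernel $T$, a law $\alpha$, and a function $F$, we write $\alpha T=\int T(u,\cdot)\,\alpha(du)$ and $TF(u)=\int F(v)\,T(u,dv)$.

\begin{definition}[Drifting latent causal model]\label{def:lcm}
A \emph{drifting LCM} $\M$ on a topological space $\X$ consists of
\begin{itemize}
\item a directed acyclic graph on $[n]$ and continuous mechanisms $f_i:\R\times\R^{\pa_i}\to\R$, where each $f_i(\cdot\,;z_{\pa_i})$ is a bijection of $\R$ and $f_i$ is nonconstant in each parent;
\item a noise law $p_\E$ on $\R^n$ with full support;
\item a decoder $g:\R^n\to\X$ that is a homeomorphism;
\item a family $\I$ of subsets of $[n]$, called targets, with probabilities $p_I>0$ summing to one and regular replacement laws $q_i^I$ for $i\in I\in\I$;
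\item for each $I\in\I$, a Markov kernel $T_I$ on $\R^{I^c}$, called the drift.
\end{itemize}
The drift is subject to two conditions.
\begin{itemize}
\item[(D1)] The map $u\mapsto T_I(u,\cdot)$ is weakly continuous, and $T_I(u,C)\to0$ as $|u|\to\infty$ for every compact $C$.
\item[(D2)] If $I\ne\emptyset$ and $v\ne v^*$ are points of $\R^{I^c}$, there are laws $\alpha,\beta$ such that $\beta T_I$ has full support and $\alpha T_I$ has a continuous density $\ell$ with respect to $\beta T_I$, with $\ell(v)\neq\ell(v^*)$.
\end{itemize}
The model is \emph{unconfounded} if $p_\E$ is a product of regular laws.
\end{definition}

Condition (D1) is the Feller property. Condition (D2) says that different new values of the noise carry different evidence about its old value. The drift may depend on the target and may couple the untargeted coordinates. It need not be small, have a density, or preserve the noise law. The requirement that $f_i$ depends on each parent only fixes the meaning of an edge; effects along different paths may cancel.

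\begin{proposition}[Admissible drifts]\label{prop:drift}
The following kernels on $\R^d$ satisfy (D1) and (D2).
\begin{enumerate}
\item $T(u,\cdot)$ is the law of $b(a(u)+\xi)$, where $a,b$ are homeomorphisms of $\R^d$ and $\xi$ has any fixed law.
\item $T$ has a positive, jointly continuous density $t(u,v)$, with $t(u,\cdot)\to0$ locally uniformly as $|u|\to\infty$, and with $t(\cdot,v)$ not proportional to $t(\cdot,v^*)$ whenever $v\ne v^*$.
\end{enumerate}
\end{proposition}

The first class contains the identity kernel, which we call \emph{no drift}. It also contains every random walk and every autoregression with an invertible coefficient matrix.

Let $s:\R^n\to\R^n$ be the solution map, defined by $s_i(\epsilon)=f_i(\epsilon_i;s_{\pa_i}(\epsilon))$.

\begin{definition}[Generative process]\label{def:gen}
Draw $\epsilon\sim p_\E$ and, independently, a target $I$ with probability $p_I$. Given these, draw independently
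\[
\tz_i\sim q_i^I\quad(i\in I),\qquad \teps_{I^c}\sim T_I(\epsilon_{I^c},\cdot).
\]
Set $\tz_j=f_j(\teps_j;\tz_{\pa_j})$ for $j\notin I$. We observe only $x=g(s(\epsilon))$ and $\tx=g(\tz)$. Their joint law is the \emph{pair law} $p_\M$.
\end{definition}

Two models are \emph{equivalent}, written $\M\sim\M'$, if all their components agree after relabeling the variables and reparameterizing each causal variable and each noise variable separately. Appendix~\ref{app:defs} gives the formal definition.

\begin{definition}[Separating families]
The \emph{signature} of variable $i$ is $\sigma(i)=\{I\in\I:i\in I\}$. The family $\I$ is \emph{separating} if the signatures are nonempty and distinct. It is \emph{strongly separating} if they are nonempty and $\sigma(i)\not\subseteq\sigma(j)$ for all $i\ne j$.
\end{definition}

\subsection{Identifiability result}

\begin{theorem}[Identifiability under drift]\label{thm:main}
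Let $\M$ and $\M'$ be drifting LCMs on the same space $\X$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] both models are unconfounded and the target family of $\M$ is separating;
\item[(b)] the target family of $\M$ is strongly separating.
\end{itemize}
Then $p_\M=p_{\M'}$ if and only if $\M\sim\M'$.
\end{theorem}

Nothing is assumed about the targets of $\M'$, not even their number. Theorem~1 of~\cite{brehmer} is the case of faithful, differentiable, unconfounded models with no drift and $\I=\{\emptyset,\{1\},\dots,\{n\}\}$. This family is strongly separating, so by (b) it also tolerates dependent noise. The version with labeled environments, which contains Theorem~4.3 of~\cite{cao}, is discussed in Appendix~\ref{app:lim}.

The core of the proof is a reduction that holds for every target family.

\begin{theorem}[Recovering the labels and removing the drift]\label{thm:red}
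Let $\M$ and $\M'$ be drifting LCMs on $\X$ with $p_\M=p_{\M'}$. There is a bijection $I\mapsto I'$ between their target families such that $p_I=p'_{I'}$ and the law of $(x,\tx)$ given $I$ in $\M$ equals its law given $I'$ in $\M'$. These conditional laws remain equal when every drift kernel in both models is replaced by the identity.
\end{theorem}

Thus whatever labeled counterfactual pairs identify, unlabeled drifting pairs identify too. The next result shows that the conditions on the targets are exact and that both conditions on the drift are needed.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge2$ and let $\I$ be a nonempty family of subsets of $[n]$.
\begin{enumerate}
\item If $\I$ is not separating, there are two inequivalent unconfounded models with target family $\I$ and the same pair law.
\item If $\I$ is not strongly separating, there are two inequivalent models, possibly confounded, with target family $\I$ and the same pair law.
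\end{enumerate}
In both cases the models can be taken linear Gaussian with no drift. Moreover, Theorem~\ref{thm:main} fails if (D2) is dropped. For every $\eta>0$, it also fails if the limit in (D1) is weakened to $\limsup_{|u|\to\infty}T_I(u,C)\le\eta$.
\end{theorem}

\begin{corollary}[Optimal number of targets]
For $n\ge2$, the least number of nonempty targets that guarantees identifiability is $\lceil\log_2(n+1)\rceil$ among unconfounded models. Among all drifting LCMs it is $\min\{m:\binom{m}{\lfloor m/2\rfloor}\ge n\}$.
\end{corollary}

\begin{proof}
With $m$ nonempty targets, signatures are subsets of an $m$-element set. That set has $2^m-1$ nonempty subsets. By Sperner's theorem~\cite{sperner}, its largest collection of pairwise incomparable subsets has size $\binom m{\lfloor m/2\rfloor}$. Conversely, any assignment of subsets of $[m]$ to the variables defines $m$ targets, and discarding empty or repeated targets preserves both separation properties. Now apply Theorems~\ref{thm:main} and~\ref{thm:sharp}.
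\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:red} are proved in Appendix~\ref{app:proof}, and Proposition~\ref{prop:drift} and Theorem~\ref{thm:sharp} in Appendix~\ref{app:lim}. The main argument runs as follows.
\begin{enumerate}
\item Among the inclusion-maximal targets of both models, take one of least probability and send its noise coordinates to infinity. By (D1), only its own mixture component survives. A comparison of masses shows that exactly one component of the other model survives as well.
\item By (D2), the likelihood ratios within this component determine which observations share their untargeted noise. The two components therefore agree everywhere, not only at infinity. We subtract them and repeat.
\item With the drift removed, separation forces the noise coordinates of the two models to agree up to elementwise maps.
\item The two models now give two triangular factorizations of each interventional law. The last variable of one causal order can always be placed last in the other. Induction then identifies the causal variables, and the graph and mechanisms follow.
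\end{enumerate}

\section{Discussion}

Exactly shared noise is not what makes weak supervision work. It is enough that interventions erase the old value of a noise variable while the drift retains some memory of it, in the sense of (D1) and (D2). For example, let the noise be standard Gaussian with $\teps_j=r\epsilon_j+\sqrt{1-r^2}\,\xi_j$ for independent standard Gaussian $\xi_j$. Theorem~\ref{thm:main} applies for every $r\in(0,1]$, where the theorems of~\cite{brehmer,cao} require $r=1$. At $r=0$ identifiability fails: for the empty graph with standard Gaussian replacement laws, the latent pair is standard Gaussian and hence invariant under rotations.

Our results concern the population distribution. The proof uses the tails of the noise and gives no rate of estimation. We also keep several assumptions of~\cite{brehmer}: the causal variables are scalar, interventions are perfect and stochastic, and the target is chosen independently of the state. Finally, the drift of the untargeted noise may not depend on the old noise of the targeted variables.

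\appendix

\section{Identifiability result}

\subsection{Definitions}\label{app:defs}

We use two consequences of Brouwer's invariance of domain. A continuous bijection of $\R^d$ is a homeomorphism, and $\R^d$ is homeomorphic to $\R^{d'}$ only if $d=d'$. Primed objects belong to $\M'$, and $F_*\mu$ denotes a pushforward.

\begin{definition}[Equivalence]
We write $\M\sim\M'$ if, after relabeling the variables of $\M'$, the two models have the same graph, targets, and target probabilities, and there are elementwise homeomorphisms $\varphi=(\varphi_i)$ and $h=(h_i)$ of $\R^n$ such that
\begin{gather*}
g=g'\circ\varphi,\qquad
\varphi_i\bigl(f_i(\epsilon_i;z_{\pa_i})\bigr)=f'_i\bigl(h_i(\epsilon_i);\varphi_{\pa_i}(z_{\pa_i})\bigr),\qquad p'_\E=h_*p_\E,\\
q_i'^{I}=(\varphi_i)_*q_i^I,\qquad T'_I(h_{I^c}(u),\cdot)=(h_{I^c})_*T_I(u,\cdot).
\end{gather*}
\end{definition}

Necessarily $\varphi=g'^{-1}\circ g$ and $h=s'^{-1}\circ\varphi\circ s$. If decoders and solution maps are diffeomorphisms, as in~\cite{brehmer}, then so are $\varphi$ and $h$.

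\begin{definition}[Triangular map]
A continuous map $w:\R^n\to\R^n$ is \emph{triangular} for a total order $<$ on $[n]$ if each $w_i(y)$ depends only on $y_{\le i}$ and is a bijection of $\R$ as a function of $y_i$.
\end{definition}

A triangular map is a continuous bijection, hence a homeomorphism. The same is true of $y_{<i}\mapsto w_{<i}$ and, for fixed $y_{<i}$, of $y_{\ge i}\mapsto w_{\ge i}$. For a triangular map $s$ and $I\subseteq[n]$, define the triangular map $s^I$ by
\[
s^I_i(y)=s_i(y)\quad(i\in I),\qquad s^I_i(y)=y_i\quad(i\notin I).
\]
The solution map of a model is triangular for every topological order of its graph, and
\begin{equation}\label{eq:inv}
s^{-1}(z)_i=f_i(\cdot\,;z_{\pa_i})^{-1}(z_i).
\end{equation}

\paragraph{Charts and kernels.}
The \emph{noise encoding} is the homeomorphism $e=s^{-1}\circ g^{-1}:\X\to\R^n$. For a target $I$, put
\[
\pi_I(x)=e(x)_{I^c},\qquad \chi_I=s^I\circ e:\X\to\R^I\times\R^{I^c}.
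\]
The map $\chi_I$ is a homeomorphism whose second component is $\pi_I$. The level sets of $\pi_I$ are its \emph{fibers}. By~\eqref{eq:inv}, the generative process satisfies $\chi_I(\tx)=(\tz_I,\teps_{I^c})$. With $q^I=\bigotimes_{i\in I}q^I_i$, define laws on $\X$ by
\[
\rho_I(v,\cdot)=(\chi_I^{-1})_*(q^I\otimes\delta_v),\qquad
\kappa_I(u,\cdot)=(\chi_I^{-1})_*\bigl(q^I\otimes T_I(u,\cdot)\bigr),
\]
and set
\[
R_I(x,\cdot)=\rho_I(\pi_I(x),\cdot),\qquad K_I(x,\cdot)=\kappa_I(\pi_I(x),\cdot).
\]
Then $K_I(x,\cdot)$ is the law of $\tx$ given $x$ and $I$, and $R_I(x,\cdot)$ is the same law with no drift. We record two properties.
\begin{itemize}
\item[(P1)] If $F\in C_c(\X)$, then $\rho_IF$ is continuous with compact support. By (D1), $\kappa_IF=T_I\rho_IF$ is continuous and vanishes at infinity.
\item[(P2)] A law $\mu$ on $\X$ is $R_I$-invariant, meaning $\mu R_I=\mu$, if and only if $(\chi_I)_*\mu=q^I\otimes\nu$ for some law $\nu$. In particular, every $\kappa_I(u,\cdot)$ is $R_I$-invariant.
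\end{itemize}

\subsection{Identifiability proof}\label{app:proof}

We begin with three lemmas. The first recovers the fibers of $\pi_J$ from the set of laws $\kappa_J(u,\cdot)$, regardless of how that set is parameterized.

\begin{lemma}\label{lem:suff}
Let $\M,\M'$ be drifting LCMs on $\X$, let $J\in\I$ be nonempty, and let $L\in\I'$. Suppose that for every $u$ there is a $u'$ with $\kappa_J(u,\cdot)=\kappa'_L(u',\cdot)$. Then $\pi_J$ is constant on each fiber of $\pi'_L$. If moreover $\pi_J$ and $\pi'_L$ have the same fibers, then $R_J=R'_L$.
\end{lemma}

\begin{proof}
By (P2), each $\kappa_J(u,\cdot)$ is invariant under both $R_J$ and $R'_L$. So is every mixture $\alpha\kappa_J$.

Take $\alpha,\beta,\ell$ as in (D2) for $T_J$, and put $\mu=\beta\kappa_J$. In the chart $\chi_J$ this law is $q^J\otimes\beta T_J$. Hence $\mu$ has full support, and $\alpha\kappa_J$ has density $\ell\circ\pi_J$ with respect to $\mu$.

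In the chart $\chi'_L$, (P2) lets us write $\mu$ and $\alpha\kappa_J$ as $q'^L\otimes\nu$ and $q'^L\otimes\nu_\alpha$. Here $\nu$ has full support and $\nu_\alpha\ll\nu$. The density therefore also equals $(d\nu_\alpha/d\nu)\circ\pi'_L$, $\mu$-almost everywhere. By Fubini's theorem, for $\nu$-almost every $v$ the continuous function
\[
a\mapsto(\ell\circ\pi_J\circ\chi_L'^{-1})(a,v)
\]
is $q'^L$-almost everywhere constant, hence constant. Such $v$ are dense, so by continuity the function is constant for every $v$. The functions $\ell$ from (D2) separate the points of $\R^{J^c}$, which proves the first claim. If $J=[n]$, that claim is trivial.

Now suppose the fibers agree. Take $\mu=\beta\kappa_J$ with full support; when $J=[n]$, let $\beta$ be the unique law on a point. For $F\in C_c(\X)$, the function $d=R_JF-R'_LF$ is bounded, continuous, and constant on fibers. Thus $R_J(d\cdot F)=d\cdot R_JF$, and likewise for $R'_L$. Invariance of $\mu$ gives
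\[
\mathbb E_\mu[d\cdot R_JF]=\mathbb E_\mu[d\cdot F]=\mathbb E_\mu[d\cdot R'_LF].
\]
Hence $\mathbb E_\mu[d^2]=0$, and $d=0$ everywhere.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $w$ be triangular for $<$. Let $y$ be a random vector such that $w_1(y),\dots,w_n(y)$ are independent with regular laws. Then $y$ has full support, and the following hold for every $i$.
\begin{enumerate}
\item[(i)] For $A\subseteq\{j:j<i\}$, the conditional law of $y_{\ge i}$ given $y_A$ almost surely has full support.
\item[(ii)] There is a homeomorphism $Q_i:\R\to(0,1)$ such that, for every $t$, almost surely
$\Pr(y_i\le t\mid y_{<i})=Q_i(w_i(y_{<i},t))$.
\item[(iii)] Let $\{j:j<i\}$ be the disjoint union of $A$ and $C$. If $w_i$ is constant in $y_C$, then $y_i\indep y_C\mid y_A$. The converse holds if the conditional law of $y_C$ given $y_A$ almost surely has full support.
\end{enumerate}
\end{lemma}

\begin{proof}
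The vector $y$ has full support because $w$ is a homeomorphism. Since $y_{<i}$ is a function of $w_{<i}(y)$, it is independent of $w_{\ge i}(y)$. Given $y_{<i}$, the law of $y_{\ge i}$ is therefore a homeomorphic image of a law with full support. For each nonempty set $O$ in a countable base of the topology, we get
\[
\Pr(y_{\ge i}\in O\mid y_A)=\mathbb E\bigl[\Pr(y_{\ge i}\in O\mid y_{<i})\mid y_A\bigr]>0
\]
almost surely. This proves (i).

The function $w_i$ is strictly monotone in $y_i$. Its direction does not depend on $y_{<i}$, because $w_i(y_{<i},1)-w_i(y_{<i},0)$ is continuous and never zero. Let $Q_i$ be the distribution function of $w_i(y)$ in the increasing case, and one minus that function in the decreasing case. Then (ii) follows from $w_i(y)\indep y_{<i}$.

By (ii), the conditional independence in (iii) holds if and only if, for every $t$, the variable $w_i(y_A,y_C,t)$ almost surely equals a function of $y_A$. This gives the forward implication. For the converse, fix $t$. For almost every value of $y_A$, the continuous function $w_i(y_A,\cdot,t)$ is almost surely constant under a law with full support, hence constant. These values of $y_A$ are dense, and continuity gives the claim for all values.
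\end{proof}

\begin{lemma}\label{lem:peel}
Let $s$ and $s'$ be triangular for orders $<$ and $<'$. Let $I_1,\dots,I_m\subseteq[n]$ be such that the sets $\{a:i\in I_a\}$, $i\in[n]$, are nonempty and distinct. Suppose that for each $a$ there is a law $P_a$ of $y$ under which each of the vectors $s^{I_a}(y)$ and $s'^{I_a}(y)$ has independent components with regular laws. Then $s'_i=\varphi_i\circ s_i$ for homeomorphisms $\varphi_i$ of $\R$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being empty. Let $k$ be the last index for $<'$. We claim that no $s_i$ with $i\ne k$ depends on $y_k$.

Suppose otherwise, and let $i$ be the $<$-last index other than $k$ for which $s_i$ depends on $y_k$. Then $k<i$. Put
\[
A=\{j:j<i\}\setminus\{k\},\qquad C=\{j:j\ge i\},
\]
so that $A$, $C$, and $\{k\}$ partition $[n]$. We will find an index $a$ such that
\begin{equation}\label{eq:ci}
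i\in I_a\qquad\text{and}\qquad y_i\indep y_k\mid y_A\ \text{ under }P_a.
\end{equation}

\emph{Case 1: some $I_a$ contains $i$ but not $k$.} Then $s'^{I_a}_k(y)=y_k$. Since $k$ is last for $<'$, under $P_a$ this coordinate is independent of the vector of all other coordinates. This gives~\eqref{eq:ci}.

\emph{Case 2: every $I_a$ that contains $i$ contains $k$.} By distinctness, some $I_b$ contains $k$ but not $i$. No component $s_j^{I_b}$ with $j\in C$ depends on $y_k$. For $j=i$ the component is $y_i$, and for $j>i$ this follows from the choice of $i$. Under $P_b$, Lemma~\ref{lem:tri}(iii) thus gives
\[
y_j\indep y_k\mid y_{\{l:l<j\}\setminus\{k\}}\qquad\text{for all }j\in C.
\]
Applying the contraction rule for conditional independence along $C$ yields $y_C\indep y_k\mid y_A$ under $P_b$. By Lemma~\ref{lem:tri}(i) for $s^{I_b}$, the law of $y_C$ given $y_A$ has full support. The converse in Lemma~\ref{lem:tri}(iii), applied to $s'^{I_b}$ at $k$, now shows that the function $s'_k$ is constant in $y_C$.

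Take any $I_a$ containing $i$. It contains $k$, so Lemma~\ref{lem:tri}(iii) for $s'^{I_a}$ gives $y_k\indep y_C\mid y_A$ under $P_a$. Since $i\in C$, we again obtain~\eqref{eq:ci}.

In either case, Lemma~\ref{lem:tri}(i) for $s'^{I_a}$ shows that under $P_a$ the law of $y_k$ given $y_A$ has full support. By~\eqref{eq:ci} and the converse in Lemma~\ref{lem:tri}(iii), applied to $s^{I_a}$ at $i$, the function $s_i$ is constant in $y_k$. This contradiction proves the claim.

By the claim, $s$ remains triangular when $k$ is moved to the end of its order. Choose $a$ with $k\in I_a$. Lemma~\ref{lem:tri}(ii) gives two expressions for the conditional distribution function of $y_k$ given the other coordinates under $P_a$. Both are continuous and $P_a$ has full support, so $Q_k\circ s_k=Q'_k\circ s'_k$ everywhere. Set $\varphi_k=Q_k'^{-1}\circ Q_k$.

The other components of $s$ and $s'$ do not involve $y_k$. Together with the sets $I_a\setminus\{k\}$ and the marginals of the $P_a$, they satisfy the hypotheses on $[n]\setminus\{k\}$. The induction hypothesis completes the proof.
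\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
The two models give $x$ the same law, and this law has full support. For $F\in C_c(\X)$, both $\sum_Ip_IK_IF$ and $\sum_Lp'_LK'_LF$ are versions of $\mathbb E[F(\tx)\mid x]$. They are continuous by (P1), so they agree everywhere. Thus
\begin{equation}\label{eq:mix}
\sum_{I\in\A}p_IK_I(x,\cdot)=\sum_{L\in\A'}p'_LK'_L(x,\cdot)\qquad\text{for all }x\in\X
\end{equation}
holds with $\A=\I$ and $\A'=\I'$.

We prove the following statement by induction on $|\A|+|\A'|$. Whenever subfamilies $\A\subseteq\I$ and $\A'\subseteq\I'$ satisfy~\eqref{eq:mix}, there is a bijection $I\mapsto I'$ between them such that
\begin{equation}\label{eq:match}
p_I=p'_{I'},\qquad K_I=K'_{I'},\qquad R_I=R'_{I'},\qquad \pi_I\text{ and }\pi'_{I'}\text{ have the same fibers.}
\end{equation}
This implies the theorem.

Suppose first that neither subfamily has a nonempty member. Comparing masses in~\eqref{eq:mix} shows that both are empty or both equal $\{\emptyset\}$. In the second case~\eqref{eq:match} follows from~\eqref{eq:mix}, since $R_\emptyset(x,\cdot)=\delta_x$ and the fibers are points.

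Otherwise, call a member of $\A$ or $\A'$ \emph{maximal} if it is nonempty and is not strictly contained in another member of its own subfamily. Among the maximal members of both subfamilies, choose one of least probability. By symmetry we may assume that it is $J\in\A$.

\paragraph{Step 1: Limits at infinity.}
Call a sequence $(x_m)$ in $\X$ \emph{settled} if every coordinate of $e(x_m)$ and of $e'(x_m)$ converges in $[-\infty,\infty]$. Every sequence has a settled subsequence. For a settled sequence, let $S$ and $S'$ be the sets of coordinates with infinite limits in the two encodings. Then $S$ is empty if and only if $S'$ is, because each condition says that $x_m$ converges in $\X$.

If $I\supseteq S$, then $\pi_I(x_m)$ converges to some $u_I$. Otherwise $|\pi_I(x_m)|\to\infty$. The same holds in $\M'$. Integrate $F\in C_c(\X)$ against~\eqref{eq:mix} at $x_m$ and pass to the limit using (P1). Finite Borel measures on $\X$ are determined by such integrals, so
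\begin{equation}\label{eq:lim}
\sum_{I\in\A,\ I\supseteq S}p_I\,\kappa_I(u_I,\cdot)=\sum_{L\in\A',\ L\supseteq S'}p'_L\,\kappa'_L(u'_L,\cdot).
\end{equation}

\paragraph{Step 2: One component survives.}
For $t\in\R$ and $u\in\R^{J^c}$, let $x(t,u)$ be the point whose encoding $e$ has all coordinates in $J$ equal to $t$ and remaining coordinates $u$. Consider a settled sequence $x_m=x(t_m,u_m)$ with $t_m\to\infty$ and $u_m\to u$. Then $S=J$, so $S'\ne\emptyset$. Since $J$ is maximal, the left side of~\eqref{eq:lim} is $p_J\kappa_J(u,\cdot)$, which has mass $p_J$.

The right side therefore has at least one term. Its index set is closed under passing to supersets in $\A'$, so it contains a maximal member $L$. By the choice of $J$ we have $p'_L\ge p_J$. All terms have positive mass, so $L$ is the only index. We conclude that along this sequence there is exactly one $L\in\A'$ for which $\pi'_L(x_m)$ converges, and that for every other member the norm tends to infinity. This $L$ is maximal and satisfies
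\begin{equation}\label{eq:one}
p'_L=p_J,\qquad \kappa_J(u,\cdot)=\kappa'_L\bigl(\lim_m\pi'_L(x_m),\cdot\bigr).
\end{equation}

\paragraph{Step 3: The surviving component does not depend on $u$.}
Let $B\subseteq\R^{J^c}$ be a closed ball. For sufficiently large $t_0$, the function
\[
L\mapsto|\pi'_L(x(t,u))|
\]
has a unique minimizer in $\A'$ at every $(t,u)\in[t_0,\infty)\times B$. Otherwise there would be ties for the minimum along a sequence with $t_m\to\infty$ and $u_m\in B$. A settled subsequence with convergent $u_m$ would contradict Step~2.

The unique minimizer among finitely many continuous functions is locally constant. It is therefore constant on the connected set $[t_0,\infty)\times B$. Any two balls lie in a third, so its value $J'$ does not depend on $B$. For every $u$, along any settled subsequence of $(x(m,u))_{m\in\mathbb N}$, the member $L$ from Step~2 is eventually the minimizer. Hence~\eqref{eq:one} holds along that subsequence with $L=J'$.

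\paragraph{Step 4: The components agree everywhere.}
By Step~3 and Lemma~\ref{lem:suff}, $\pi_J$ is constant on the fibers of $\pi'_{J'}$. The target $J'$ is also maximal and of least probability. We can thus repeat Steps~2 and~3 with the models exchanged. This gives a maximal $J''\in\A$ such that $\pi'_{J'}$ is constant on the fibers of $\pi_{J''}$.

It follows that $\pi_J$ is constant on the fibers of $\pi_{J''}$, which means $J''\subseteq J$. Maximality gives $J''=J$. Thus $\pi_J$ and $\pi'_{J'}$ have the same fibers, and Lemma~\ref{lem:suff} gives $R_J=R'_{J'}$.

Now take any $x\in\X$ and put $u=\pi_J(x)$. The points $x(m,u)$ lie in the fiber of $x$, so $\pi'_{J'}(x(m,u))=\pi'_{J'}(x)$ for all $m$. Equation~\eqref{eq:one} then says that $K_J(x,\cdot)=K'_{J'}(x,\cdot)$.

The pair $J,J'$ therefore satisfies~\eqref{eq:match}. Subtract its terms from~\eqref{eq:mix} and apply the induction hypothesis to $\A\setminus\{J\}$ and $\A'\setminus\{J'\}$.
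\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\M\sim\M'$. In the generative process of $\M$, apply $h$ to the old and new noise and $\varphi$ to the causal variables. The result is the generative process of $\M'$, with the same $x$ and $\tx$. Hence $p_\M=p_{\M'}$.

Conversely, suppose $p_\M=p_{\M'}$. The map $h=e'\circ e^{-1}$ is a homeomorphism, so both models have the same number $n$ of variables. It satisfies $h_*p_\E=p'_\E$. Let $I\mapsto I'$ be the bijection satisfying~\eqref{eq:match}.

\paragraph{Step 1: Targets matched.}
For $\B\subseteq\I$, put $U=\bigcup_{I\in\B}I$ and $U'=\bigcup_{I\in\B}I'$. Two vectors agree outside $U$ if and only if they are joined by a finite chain in which consecutive vectors agree outside some $I\in\B$. The equality of fibers in~\eqref{eq:match} thus gives
\begin{equation}\label{eq:fib}
y_{U^c}=y^*_{U^c}\iff h(y)_{(U')^c}=h(y^*)_{(U')^c}.
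\end{equation}
In particular, $h$ maps a copy of $\R^{|U|}$ homeomorphically onto a copy of $\R^{|U'|}$, so $|U|=|U'|$.

Identify $\I'$ with $\I$ through the bijection. The number of variables whose signature is contained in $\I\setminus\B$ is $n-|U|$, so it is the same in both models. This holds for every $\B$. By inclusion--exclusion, each subset of $\I$ is the signature of equally many variables in both models. We can therefore relabel the variables of $\M'$ so that $I'=I$ for all $I$.

\paragraph{Step 2: The noise map is elementwise.}
Fix $i$ and take $\B=\I\setminus\sigma(i)$ in~\eqref{eq:fib}. Then
\[
U^c=D_i:=\{j:\sigma(j)\subseteq\sigma(i)\},
\]
so $h_i$ and $(h^{-1})_i$ depend only on the coordinates in $D_i$. Under hypothesis (b) we have $D_i=\{i\}$, and $h$ is elementwise.

Under hypothesis (a), order the variables by increasing size of their signatures, breaking ties arbitrarily. Since signatures are distinct, all of $D_i\setminus\{i\}$ precedes $i$. Each $h_{\le i}$ is then a function of $y_{\le i}$ and is a bijection, with inverse $(h^{-1})_{\le i}$. Hence $h$ is triangular.

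Let $y\sim p_\E$. The components of $h(y)\sim p'_\E$ are independent with regular laws. Lemma~\ref{lem:tri}(ii) and the independence of the components of $y$ give, for every $t$,
\[
Q_i(h_i(y_{<i},t))=\Pr(y_i\le t)
\]
almost surely. By continuity and full support this holds for all $y_{<i}$. Again $h$ is elementwise.

\paragraph{Step 3: The causal variables correspond elementwise.}
Reparameterize the noise of $\M'$ by $h^{-1}$. This gives an equivalent model with the same kernels $K'_I$ and $R'_I$, so we may assume $e=e'$. Then $\pi_I=\pi'_I$, and $R_I=R'_I$ implies $\rho_I=\rho'_I$.

Let $\gamma_I$ be the standard Gaussian law on $\R^{I^c}$, and put $P_I=e_*(\gamma_I\rho_I)$. For $y\sim P_I$, the definitions of $\rho_I$ and $\rho'_I$ give
\begin{equation}\label{eq:prod}
s^I(y)\sim q^I\otimes\gamma_I,\qquad s'^I(y)\sim q'^I\otimes\gamma_I.
\end{equation}
The family $\I$ is separating under either hypothesis. By Lemma~\ref{lem:peel}, $s'=\varphi\circ s$ for an elementwise homeomorphism $\varphi$.

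\paragraph{Step 4: Equivalence.}
From $e=e'$ we get $p_\E=p'_\E$ and $g\circ s=g'\circ s'$, hence $g=g'\circ\varphi$.

By~\eqref{eq:inv}, an index $j\ne i$ is a parent of $i$ if and only if $s^{-1}(z)_i$ is nonconstant in $z_j$. Since $s^{-1}=s'^{-1}\circ\varphi$ and $\varphi$ is elementwise, the graphs agree. The $i$-th component of the same identity, inverted in $z_i$, reads
\[
\varphi_i\bigl(f_i(\epsilon_i;z_{\pa_i})\bigr)=f'_i\bigl(\epsilon_i;\varphi_{\pa_i}(z_{\pa_i})\bigr).
\]
Equation~\eqref{eq:prod} gives $q_i'^I=(\varphi_i)_*q_i^I$. Finally, $T_I(\pi_I(x),\cdot)=(\pi_I)_*K_I(x,\cdot)$, so~\eqref{eq:match} gives $T_I=T'_I$ as well as $p_I=p'_I$. Thus $\M\sim\M'$.
\end{proof}

\section{Limitations \& generalization}\label{app:lim}

We now examine the assumptions. Examples~\ref{ex:targets}--\ref{ex:flat} together prove Theorem~\ref{thm:sharp}.

\paragraph{Admissible drifts.}
We first verify (D1) and (D2) for the two classes listed in the main text.

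\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Both conditions are preserved by homeomorphisms of the old or the new value. For the first class we may therefore take $a=b=\mathrm{id}$. Condition (D1) follows from dominated convergence.

For (D2), let $\lambda$ be the law of $\xi$, and let $\beta$ have the standard Gaussian density $\gamma$. Then $\beta T$ has the positive continuous density $\gamma*\lambda$. If $\alpha$ has a density $\psi\in C_c(\R^d)$, then $\ell=(\psi*\lambda)/(\gamma*\lambda)$ is a continuous density of $\alpha T$ with respect to $\beta T$. Suppose all these functions $\ell$ agree at $v$ and $v^*$. Then
\[
\mathbb E\,\psi(v-\xi)=c\,\mathbb E\,\psi(v^*-\xi)
\]
for all $\psi\in C_c(\R^d)$, with $c=(\gamma*\lambda)(v)/(\gamma*\lambda)(v^*)$. Comparing total masses gives $c=1$, so $\lambda$ is invariant under translation by $v-v^*$. No probability law is invariant under a nonzero translation. Hence $v=v^*$.

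For the second class, weak continuity follows from Scheff\'e's lemma, and the limit in (D1) follows from locally uniform convergence. Given $v\ne v^*$, choose $u,u^*$ at which $t(\cdot,v)/t(\cdot,v^*)$ takes different values. Then $\alpha=\delta_u$ and $\beta=\delta_{u^*}$ verify (D2).
\end{proof}

\paragraph{Separating targets.}
The conditions on $\I$ are necessary even with no drift. For empty or repeated signatures this was shown by Cao et al.~\cite{cao}; we include short examples for completeness.

\begin{example}\label{ex:targets}
Let $\M$ have the empty graph, identity mechanisms and decoder, standard Gaussian noise and replacement laws, no drift, and target family $\I$ with any positive probabilities. Then $\tx$ is obtained from $x$ by redrawing the coordinates in $I$. In each case below, $\M'$ agrees with $\M$ except as stated, and $i\ne j$.
\begin{itemize}
\item Suppose $\sigma(i)=\emptyset$. Let $f'_i(\epsilon_i;z_j)=\epsilon_i+z_j$, and let $g'$ replace coordinate $z_i$ by $z_i-z_j$. In both models $x_i=\tx_i=\epsilon_i$, and the other coordinates are generated identically. The pair laws agree and the graphs differ.
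\item Suppose $\sigma(i)=\sigma(j)$. Let $g'$ be rotation by $\pi/4$ in the $(i,j)$-plane. Each intervention redraws both coordinates or neither, so the pair laws agree. The models are inequivalent because $g'^{-1}\circ g$ is not elementwise up to permutation.
\item Suppose $\sigma(i)\subseteq\sigma(j)$. Let $f'_j(\epsilon'_j;z_i)=\epsilon'_j-z_i$. Let $\epsilon'$ be obtained from a standard Gaussian $\epsilon$ by replacing $\epsilon_j$ with $\epsilon_j+\epsilon_i$. Then $x=\epsilon$ in both models. If $j\notin I$, then $i\notin I$, so $\tx_j=x_j$ in both. The pair laws agree and the graphs differ.
\end{itemize}
The first two cases are unconfounded and cover every family that is not separating. The first and third cover every family that is not strongly separating.
\end{example}

\paragraph{No return from infinity.}
If the drift can reset an arbitrarily distant value with probability bounded away from zero, it can imitate part of an intervention. An arbitrarily small such probability is enough to hide an edge.

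\begin{example}\label{ex:leak}
Fix $\eta\in(0,1)$. Let $\X=\R^2$ and $\I=\{\emptyset,\{1\},\{2\}\}$, with standard Gaussian noise and replacement laws. Write $\Phi$ for the standard Gaussian distribution function. The model $\M$ has no drift, target probabilities $1/3$, mechanisms
\[
f_1(\epsilon_1)=\epsilon_1,\qquad f_2(\epsilon_2;z_1)=\Phi^{-1}\bigl((1-\eta)\Phi(\epsilon_2)+\eta\,\Phi(\epsilon_2-z_1)\bigr),
\]
and decoder $g=s^{-1}$. The target $\{1\}$ keeps $x_2$ and draws $\tx_1\sim N(0,1)$. The target $\{2\}$ keeps $x_1$ and draws $\tx_2\sim(1-\eta)N(0,1)+\eta N(x_1,1)$.

The model $\M'$ has the empty graph and identity mechanisms and decoder. Its probabilities for $\emptyset,\{1\},\{2\}$ are $(1+\eta)/3$, $1/3$, $(1-\eta)/3$. It has no drift except for
\[
T'_\emptyset(u,\cdot)=\frac{\delta_u+\eta\,\delta_{u_1}\otimes N(u_1,1)}{1+\eta}.
\]
The pair laws agree and the graphs differ. All hypotheses of Theorem~\ref{thm:main} hold except the limit in (D1) for $T'_\emptyset$, which satisfies $\limsup_{|u|\to\infty}T'_\emptyset(u,C)\le\eta/(1+\eta)<\eta$.
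\end{example}

\paragraph{Informative drift.}
Without (D2), the data may be unable to resolve the inside of a region of the latent space.

\begin{example}\label{ex:flat}
Let $c(v)=v-\min(\max(v,0),1)$, which collapses $[0,1]$ to a point. Take $n=2$, the empty graph, identity mechanisms and decoder, and $\I=\{\emptyset,\{1\},\{2\}\}$. Let the noise coordinates be independent, and let all noise and replacement laws have density proportional to $\exp(-c(v)^2)$. Each untargeted coordinate drifts independently with density
\[
t(u,v)=\frac{\exp\bigl(-(c(u)-c(v))^2\bigr)}{\sqrt\pi+\exp(-c(u)^2)}.
\]
Condition (D1) holds. The pair law has a density that depends only on $c(x_1),c(x_2),c(\tx_1),c(\tx_2)$.

Let $\tau\ne\mathrm{id}$ be a diffeomorphism that rotates each circle around $(\frac12,\frac12)$ by an angle depending on its radius and is the identity at radii at least $\frac12$. It preserves area and the values $c(x_1),c(x_2)$. Using $\tau$ as the decoder therefore leaves the pair law unchanged. The two models are inequivalent, because a map that is elementwise up to permutation and equals the identity outside a compact set is the identity.
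\end{example}

\paragraph{Labeled environments.}
Suppose each pair carries an environment label, as in~\cite{cao}, and different environments may have the same target. Apply Theorem~\ref{thm:red} to each environment separately, and define signatures as sets of environments. The proof of Theorem~\ref{thm:main} is then unchanged, since it never uses that the targets are distinct. Open intervals can be identified with $\R$ by homeomorphisms. Taking no drift shows that the identifiability conclusion of~\cite[Theorem~4.3]{cao} holds without terminal-response faithfulness.

\paragraph{Perfect interventions.}
The proof of Theorem~\ref{thm:red} uses only two facts about an intervention: $\chi_I$ is a homeomorphism with second component $\pi_I$, and $q^I$ has full support. Suppose each targeted variable instead receives a continuous mechanism that may depend on its parents and is bijective in fresh, independent noise with a regular law. Let $\tilde s_I$ be the solution map of the intervened model. Then $\chi_I=\tilde s_I^{-1}\circ g^{-1}$, with $q^I$ the law of the fresh noise, has both properties. Theorem~\ref{thm:red} therefore extends to these imperfect interventions. Theorem~\ref{thm:main} does not, even with no drift~\cite[Example~1]{brehmer}.

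\paragraph{Deterministic decoder.}
We take $\X$ to be the common image of the two decoders, which is also the starting point of the proof in~\cite{brehmer}. If the decoders are closed embeddings into some $\R^D$, this is automatic, because each image is the support of $x$.

Gaussian observation noise can be handled by deconvolution, as in~\cite{khemakhem}. Let $\X\subset\R^D$ be bounded. Suppose we observe $o=(x,\tx)+\zeta$, where $\zeta$ is an independent centered Gaussian vector with unknown covariance $\Sigma$. By boundedness, for every $\theta\in\R^{2D}$,
\[
t^{-2}\log\mathbb E\exp\bigl(t\langle\theta,o\rangle\bigr)\longrightarrow\tfrac12\,\theta^\top\Sigma\theta\qquad(t\to\infty).
\]
The law of $o$ thus determines $\Sigma$, and dividing characteristic functions recovers $p_\M$. Under the hypotheses of Theorem~\ref{thm:main}, equal laws of $o$ therefore imply $\Sigma=\Sigma'$ and $\M\sim\M'$.

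\end{document}
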